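# Optimal Regret for Delayed Neural Bandits Without Knowing the Reward Norm: A Self-Testing Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a deep neural network (DNN) for each edge device from delayed quality-of-experience (QoE) ratings is a neural contextual bandit problem. Lu, Yang, Xu and Ren bound its regret by $\tilde O(\tilde d\sqrt{d_{\rm m}T})$, where $\tilde d$ is the effective dimension and $d_{\rm m}$ is the largest delay. Their algorithm must be given a bound on the kernel norm $S$ of the unknown QoE function, and a regularization level $\lambda$. In this paper, we propose a selection engine, called** Nereus**, that needs neither. With $K$ candidate models, its regret is $\tilde O\big(\sqrt{(K^2+\tilde d+\lambda S^2)T}+Sd_{\rm m}\sqrt{\lambda\tilde d}\big)$, simultaneously for all $S$ and all $\lambda\ge1$, on every fixed context sequence. Up to logarithmic factors, the whole price of ignorance is thus an additive $K\sqrt T$. The engine tests whether it explores enough, which takes far fewer ratings than learning the QoE function. Lower bounds show that the terms not involving $K$ are needed even by a tuned algorithm, and that an additive $\sqrt{KT}$ is unavoidable without tuning.**

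***Index Terms*—Edge inference, neural bandit, delayed feedback, model selection**

## I. Introduction

A mobile app can ship with any of several DNN models, and the model that users like best varies across devices. Lu et al. [1] proposed to learn this choice from user ratings that arrive with delay. Their engine, Aquaman, extends NeuralUCB [2]. Its main guarantee is a regret of $\tilde O(\tilde d\sqrt{d_{\rm m}T})$ over $T$ rounds. Moghimi et al. [3] later made the delay additive, obtaining $\tilde O(\tilde d\sqrt T+\tilde d^{3/2}d_{\rm m})$ for bounded i.i.d. delays. Without delay, elimination methods achieve $\tilde O(\sqrt{\tilde dT})$ [4], [5].

All of these bounds treat the norm $S=\sqrt{\mathbf h^\top\mathbf H^{-1}\mathbf h}$ as a known constant. Here $\mathbf h$ lists the average QoE of every device–model pair that will ever appear, and $\mathbf H$ is their neural tangent kernel (NTK) matrix. The norm therefore depends on the function being learned and on future devices. We ask *whether the regret of an optimally tuned engine can be reached without knowing $S$*.

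We show that it can, up to logarithmic factors and an additive $K\sqrt T$. Our contributions are the following.

- We bound the regret through an instance complexity $n$ that is at most $\tilde O(1+\tilde d+\lambda S^2)$ for every $\lambda\ge1$. The leading term is $\sqrt{nT}$ and the delay term is additive.
- We attain this bound in polynomial time without knowing $S$, $\lambda$, $\tilde d$ or $d_{\rm m}$, and without distributional assumptions on the contexts.
- We give lower bounds matching the leading term and the delay term. They place the additive price of adaptation between $\sqrt{KT}$ and $K\sqrt T$.
- For nested linear models with unknown true dimension $d_*$, we obtain regret $\tilde O(\sqrt{(K^2+d_*)T})$. For fixed $K$, this is the rate sought by Foster, Krishnamurthy and Luo [6].

## II. Motivation for Tuning-Free DNN Selection

We review two ways of coping with an unknown norm, and then give the intuition for a third.

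**Guessing the norm.** A guess that is too small invalidates the confidence bounds, so the best model may never be tried again. A guess that is too large enters the regret bound in place of $S$.

**Combining several guesses.** A master algorithm can run one learner per guess [7], [8]. If it limits its regret to $B$ on simple instances, its typical guarantee on an instance of complexity $n$ is $B+nT/B$. No single $B$ makes this $\sqrt{nT}$ for all $n$. Such a loss is unavoidable with very many arms [9], [10], and for general policy classes [11].

**Testing is cheaper than learning.** Learning a function of complexity $n$ to accuracy $\epsilon$ takes about $n/\epsilon^2$ ratings. Detecting that a simpler fit is off by $\epsilon$ takes only about $\sqrt n/\epsilon^2$ [6], [12], or $K$ times more if only one arm per round is affected. Errors of size $\epsilon$ matter only for arms that look $O(\epsilon)$-optimal, and trying such an arm costs only $O(\epsilon)$. A regret budget $B$ thus buys $B/\epsilon$ relevant ratings. This exposes errors above $K\sqrt n/B$. For $B=K\sqrt T$, the errors that remain hidden cost only $\sqrt{nT}$.

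## III. Overview of Nereus

Nereus passes each request through layers of increasing precision. A layer either *probes*, by deploying one of the models it received, or removes the models it predicts to be poor.

**Initialization.** Every layer starts with the same regret budget, which sets how often it probes.

**QoE prediction.** A layer computes kernel ridge estimates on a grid of regularization levels and merges their confidence intervals. Pending ratings are imputed.

**DNN selection.** Probes favor uncertain models through nested shortlists of sizes $K,K/2,\dots,1$. This keeps $K$ out of the leading term.

**Budget update.** A layer audits the most flexible fit that its budget can support. If the audit finds a large bias, the layer doubles its budget and restarts.

## IV. Formulation, Algorithm, and Analysis

### A. Preliminaries on Kernel Regression

Let $\phi$ be a feature map into a Hilbert space, with $\|\phi(x)\|\le1$. The case of [1] is the NTK of a fixed-depth ReLU network, divided by its constant diagonal value. An *item* is a pair $i=(t,a)$ of a round and an available model. It has context $x_i$, feature $\phi_i=\phi(x_i)$ and average QoE $h_i=h(x_i)$.

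For a set $\mathcal I$ of items, let $\mathbf H_{\mathcal I}$ be the Gram matrix and let $\mathbf G(\mathcal I)=\sum_{i\in\mathcal I}\phi_i\phi_i^\top$. Define

$$\Gamma(\lambda;\mathcal I)=\log\det(\mathbf I+\mathbf H_{\mathcal I}/\lambda),$$

$$Q(\lambda;\mathcal I)=\lambda\mathbf h_{\mathcal I}^\top(\mathbf H_{\mathcal I}+\lambda\mathbf I)^{-1}\mathbf h_{\mathcal I}=\min_\theta\Big\{\sum_{i\in\mathcal I}(h_i-\langle\theta,\phi_i\rangle)^2+\lambda\|\theta\|^2\Big\}.$$

Both quantities increase with $\mathcal I$. As $\lambda$ decreases, $\Gamma$ increases and the *misfit* $Q$ decreases. We omit $\mathcal I$ when it contains all items. The effective dimension of [1], [2] is $\tilde d=\Gamma(\lambda)/\log(1+TK/\lambda)$.

We write $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. The *leverage* of $x$ with respect to $(\mathcal I,\lambda)$ is $\|x\|^2_{(\lambda\mathbf I+\mathbf G(\mathcal I))^{-1}}$.

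### B. Problem Formulation

There are $T\ge2$ rounds. Round $t$ offers a nonempty set $\mathcal A_t$ of at most $K$ models, where we round $K\ge2$ up to a power of two. The contexts are fixed in advance and revealed one round at a time. They may repeat.

The engine selects $a_t\in\mathcal A_t$. The rating $y_t\in[-1,1]$ has conditional mean $h_{t,a_t}$ given the past and the selection. It arrives at the beginning of round $t+d_t$. The delays are unknown, fixed in advance, and satisfy $1\le d_t\le d_{\rm m}\le T$. Section IV-E treats the sub-Gaussian ratings of [1] and rating-dependent delays. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}h_{t,a}-h_{t,a_t}\Big).$$

We assume that some $\theta$ satisfies $h_i=\langle\theta,\phi_i\rangle$ for all items. We take $\theta$ of least norm and put $S=\|\theta\|$. When $\mathbf H$ is invertible, as in [2], this holds for every $h$, with $S^2=\mathbf h^\top\mathbf H^{-1}\mathbf h$.

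Fix $\delta\in(0,1)$ and an integer $\Lambda\ge C_0\log(KT/\delta)$, where $C_0$ is a large absolute constant. For $0\le k<\Lambda$, let $\lambda_k=2^{-k}KT$, and write $\Gamma_k$ and $Q_k$ for the values at $\lambda_k$. With $D=d_{\rm m}-1$, define

$$n=1+\min_k(\Gamma_k+Q_k),\qquad \Psi=S\min\big\{D\sqrt{\Gamma(1)},\sqrt{DT}\big\}.$$

We have $Q(\lambda)\le\lambda S^2$ and $\Gamma_0\le1$. Rounding $\lambda$ up to the grid, or using $\lambda_0$ when $\lambda>\lambda_0$, gives

$$n\le2+\Gamma(\lambda)+2\lambda S^2\qquad\text{for every }\lambda\ge\lambda_{\Lambda-1}.\tag{1}$$

### C. Algorithm for Online DNN Selection

Each rating $y_t$ is first replaced by a random sign with mean $y_t$, which we again call $y_t$.

Layer $\ell=0,1,\dots$ has precision $\epsilon_\ell=2^{-\ell}$, a budget $b$, and a probing rate $\pi=\min\{1,b/(T\epsilon_\ell)\}$. An *epoch* of a layer is a period of constant budget. A new epoch discards all data of that layer.

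**Algorithm 1** Nereus: Tuning-Free DNN Selection with Delayed Feedback

**Input:** $T$, $K$, $\Lambda$, and $B\ge\sqrt T$ (default $B=K\sqrt T$). Every layer starts with $b=B$. In round $t$:

1. Each layer with $\pi<1$ runs its audit. On rejection, it doubles $b$ and starts a new epoch.
2. Set $A_t=\mathcal A_t$. For $\ell=0,1,\dots$:
   - Layer $\ell$ records $A_t$ and computes its class and shortlists.
   - With probability $\pi$, it probes and the round ends.
   - Otherwise, it computes $\hat h_{t,a}$ for $a\in A_t$ by Algorithm 2. It passes on the arms with $\hat h_{t,a}\ge\max_{a'\in A_t}\hat h_{t,a'}-2\epsilon_\ell$.

A layer with $\epsilon_\ell\le T^{-1/2}$ always probes, and a budget doubles only while it is below $T$. There are thus at most $\Lambda$ layers, each with at most $\Lambda$ epochs.

The remaining definitions concern one epoch of one layer. Its rounds are those that reach the layer, whether or not it probes. Its items are the pairs $(t,a)$ with $a$ in the received set $A_t$. A round is *settled* once its rating and all earlier ratings have arrived.

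**Classes.** For each $k$, keep two item sets $\mathcal I_k^1$ and $\mathcal I_k^2$, initially empty. A round is *$k$-regular* if, for both $p=1,2$, the leverages of its items with respect to $(\mathcal I_k^p,\lambda_k)$ sum to at most $1/2$. Its items then join both sets. Otherwise, they join only the first set for which the condition fails. The *class* of a round is the smallest $k$ for which it is not $k$-regular, or $\Lambda$ if there is none.

**Shortlists.** For $0\le j\le\log_2K$, put $K_j=2^{-j}K$. Let $A_t^{k,0}=A_t$. Let $\mathcal P_t^{k,j}$ consist of the items $(s,a)$ such that $s<t$, round $s$ has the same class as $t$, and $a\in A_s^{k,j}$. For $j<\log_2K$, let $A_t^{k,j+1}$ contain the $K_{j+1}$ arms of $A_t^{k,j}$ with the largest leverage with respect to $(\mathcal P_t^{k,j},\lambda_k)$. If there are fewer, keep all. Ties are broken by index.

**Probes.** A probe draws $(k,j)$ uniformly and plays a uniform arm of $A_t^{k,j}$. Let $p_{t,a}$ be the overall probability that the layer plays $a$. Set $Z_{t,a}=y_t/p_{t,a}$ if it does, and $Z_{t,a}=0$ otherwise. Then

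$$p_{t,a}\ge q_j:=\frac{\pi}{\Lambda^2K_j}\qquad\text{for }a\in A_t^{k,j}.\tag{2}$$

**Algorithm 2** QoE Prediction for Arm $a$ in Round $t$

Set $x=\phi_{t,a}$ and $\hat h=0$. For $k=0,\dots,\Lambda-1$:

1. Let $j$ be the largest index with $a\in A_t^{k,j}$. Let $\mathbf G=\mathbf G(\mathcal P_t^{k,j})$, and let $\mathbf G_0$ be its part from settled rounds.
2. Put $v=(\lambda_k\mathbf I+\mathbf G)^{-1}x$ and $\omega=\langle x,v\rangle^{1/2}$. If $\omega>1$, skip this $k$.
3. Let $\mu\ge\lambda_k$ be the smallest grid value with $\|x\|_{(\mu\mathbf I+\mathbf G_0)^{-1}}\le2\omega$.
4. For settled $i\in\mathcal P_t^{k,j}$, put $\alpha_i=\langle\phi_i,\;v+(\mu\mathbf I+\mathbf G_0)^{-1}(\mathbf G-\mathbf G_0)v\rangle$.
5. Put $\sigma=4\omega/\sqrt{q_j}$ and $\hat f=\sum_{i:|\alpha_i|\le q_j\sigma}\alpha_iZ_i$.
6. Project $\hat h$ onto the interval $\hat f\pm(\Lambda+2)\sigma$.

Return $\hat h$, clipped to $[-1,1]$.

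In step 3, $\mu=\lambda_0$ always qualifies, because $\lambda_k\mathbf I+\mathbf G\preceq2\lambda_0\mathbf I$.

**Audit.** Let $\mathcal I$ be the settled items of the epoch, and $\mathcal I_c$ those of class $c$. Let $k$ be the largest index with $\Gamma_k(\mathcal I)\le b^2/T$. Vectors and matrices on $\mathcal I$ are split into blocks by round. For each pair $(k',c)$ with $k\le k'<c\le\Lambda$, form the following matrices.

- $\mathbf R$ equals $\lambda_k(\mathbf H_{\mathcal I_c}+\lambda_k\mathbf I)^{-1}$ on $\mathcal I_c$ and is zero elsewhere.
- $\boldsymbol\Pi$ restricts a vector $g\in\mathbb R^{\mathcal I}$ to the $k'$-regular rounds.
- For $p=1,2$, $\mathbf F_pg$ lists the ridge predictions on the $k'$-regular rounds. Each is trained, with regularization $\lambda_{k'}$, on the values of $g$ at the items of $\mathcal I_{k'}^p$ from earlier rounds. Put $\mathbf E_p=\boldsymbol\Pi-\mathbf F_p$.
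- $\mathbf Y$ is block diagonal on the $k'$-regular rounds. It is defined backwards in time by $\mathbf Y_s=\mathbf R_{ss}-\sum_{t>s}(\mathbf F_2)_{ts}^\top\mathbf Y_t(\mathbf F_1)_{ts}$.
- $\mathbf C=\mathbf R-\mathbf E_2^\top\mathbf Y\mathbf E_1$.

Each round carries an independent uniform label in $\{1,\dots,M\}$, where $M=8\Lambda+1$. Let $Z^g$ equal $MZ$ on rounds labeled $g$ and zero elsewhere. Let $\hat Q$ be the median over $g$ of $(Z^g)^\top\mathbf CZ^g$. The audit rejects if, for some $(k',c)$,

$$\hat Q>\frac{6b^2}{T}+\xi,\qquad \xi:=\frac{M^{12}K\sqrt{1+\Gamma_{k'}(\mathcal I)}}{\pi}.\tag{3}$$

The purpose of $\mathbf C$ is to estimate $\mathbf h^\top\mathbf R\mathbf h=Q_k(\mathcal I_c)$. This form contains products of QoE values from the same round, which one rating cannot reveal. The correction $\mathbf E_2^\top\mathbf Y\mathbf E_1$ cancels them.

### D. Theoretical Analysis

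**Theorem IV.1.** *There is an absolute constant $C$ such that, on every instance and for every $B\ge\sqrt T$, with probability at least $1-\delta$ the regret of* Nereus *satisfies*

$$R_T\le\Lambda^{C}\Big(B+\sqrt{nT}+\frac TB\min\{n,K\sqrt n\}+\Psi\Big).\tag{4}$$

*In particular, the default $B=K\sqrt T$ gives $R_T=\tilde O\big(\sqrt{(K^2+n)T}+\Psi\big)$.* □

The proof is in Appendix A. Here $\tilde O$ hides powers of $\log(KT/\delta)$. The next two statements are proved in Appendix B.

**Corollary IV.2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) With the default budget, simultaneously for all $\lambda\ge1$,*

$$R_T=\tilde O\Big(\sqrt{(K^2+\tilde d+\lambda S^2)T}+Sd_{\rm m}\sqrt{\lambda\tilde d}\Big).$$

*(b) With the default budget, $R_T=\tilde O\big(K\sqrt T+\sqrt S\,K^{1/4}T^{3/4}+S\sqrt{d_{\rm m}T}\big)$, whatever the effective dimension.*

*(c) Given $\lambda\ge1$ and a bound $\bar S\ge S$, as in [1], a restarted version achieves $\tilde O\big(\sqrt{(1+\tilde d+\lambda\bar S^2)T}+\Psi\big)$ for every $K$.*

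*(d) Let $d_{\rm m}=1$, and let feature maps $\phi^{(u)}$ into the unit ball of $\mathbb R^{2^u}$ be given for $0\le u\le\lceil\log_2T\rceil$. Suppose $h$ is linear, with norm at most one, in an unknown one of them, of dimension $d_*$. Then regret $\tilde O(\sqrt{(K^2+d_*)T})$ is attainable.* □

**Proposition IV.3.** *Let $2\le r\le T$. For suitable linear kernels, the following hold for every learner, even one that knows all contexts in advance.*

*(a) Some instance with $n=O(r\log KT)$ has $\mathbb ER_T=\Omega(\sqrt{rT})$.*

*(b) Let $r<K$. There is an instance with $n=O(\log KT)$ such that expected regret at most $B$ on it forces expected regret $\Omega(\min\{T,rT/B\})$ on an instance with $n=O(r\log KT)$.*

*(c) Let $rd_{\rm m}\le T$ and $S\le\sqrt r$. Some instance with norm $S$ and $\Gamma(1)\le r\log(1+2d_{\rm m})$ has $\mathbb ER_T\ge Sd_{\rm m}\sqrt r$.* □

By (a) and (c), the terms $\sqrt{nT}$ and $\Psi$ are optimal in the worst case up to logarithms, even with tuning. Ignorance of $S$ is therefore free whenever $n\ge K^2$. The evaluation in [1] uses pools of 5 and 15 models, so small $K$ is the practical case.

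By (b), the trade-off $B+nT/B$ in (4) is also optimal when $n<K$. Moreover, a guarantee $\tilde O(B+\sqrt{nT})$ for all $n$ requires $B=\tilde\Omega(\min\{T,\sqrt{KT}\})$. We do not close the gap between $\sqrt{KT}$ and $K\sqrt T$.

### E. Practical Considerations

**Sub-Gaussian ratings.** Suppose $|h|\le1$ and the noise $\eta_t$ is conditionally $\nu$-sub-Gaussian with known $\nu>0$, as in [1]. Put $\beta=\nu\sqrt{2\log(2T/\delta)}$. Divide each rating by $1+\beta$ and clip it to $[-1,1]$ before rounding. Clipping changes the conditional mean by at most

$$\frac{\mathbb E(|\eta_t|-\beta)_+}{1+\beta}\le\frac{2\nu^2}{\beta^2}e^{-\beta^2/(2\nu^2)}\le\frac\delta T.$$

The actions and rounded ratings are thus within total variation $\delta$ of a run with mean function $h/(1+\beta)$. Scaling $h$ down does not increase $n$ or $\Psi$. Hence (4) holds with an extra factor $1+\beta$ and failure probability $2\delta$.

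**Rating-dependent delays.** If $d_{\rm m}$ is known, the engine can hold each rating until it is $d_{\rm m}$ rounds old. The true delays may then depend on actions and ratings arbitrarily.

**Network width.** Nereus evaluates the NTK directly and trains no network, so it needs no width condition. The theorem concerns this new engine, not Aquaman itself.

**Computational complexity.** Every step is linear algebra on Gram matrices of order at most $KT$, so the running time is polynomial. We have not optimized the logarithmic factors, and we report no experiments.

## V. Comparison with Baseline Approaches

The table lists guarantees for $\lambda=1$, $S=O(1)$ and $\nu=O(1)$, up to logarithms.

| Approach | Needs $S$ | Regret |
|---|---|---|
| Aquaman [1] | yes | $\tilde d\sqrt{d_{\rm m}T}$ |
| Delayed NeuralUCB [3] | yes | $\tilde d\sqrt T+\tilde d^{3/2}d_{\rm m}$ |
| Elimination, no delay [4], [5] | yes | $\sqrt{\tilde dT}$ |
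| Linear, batches of length $d_{\rm m}$ [13] | yes | $\sqrt{dT}+d\,d_{\rm m}$ |
| Nereus, $B=\sqrt T$ | no | $\min\{\tilde d,K\sqrt{\tilde d}\}\sqrt T+\sqrt{\tilde d}\,d_{\rm m}$ |
| Nereus, $B=K\sqrt T$ | no | $\sqrt{(K^2+\tilde d)T}+\sqrt{\tilde d}\,d_{\rm m}$ |
| Nereus, Corollary IV.2(c) | yes | $\sqrt{\tilde dT}+\sqrt{\tilde d}\,d_{\rm m}$ |

The bound of [3] is stated for i.i.d. sub-exponential delays. Our theorem covers these by conditioning on the delays. With high probability, their maximum exceeds their mean by only a logarithmic term.

## VI. Related Work

The closest idea is due to Foster, Krishnamurthy and Luo [6], who select among nested linear models using a test in the spirit of [12]. With i.i.d. contexts and a covariance eigenvalue condition, they obtain $\tilde O(T^{2/3}(Kd_*)^{1/3})$ and $\tilde O(K^{1/4}T^{3/4}+\sqrt{Kd_*T})$. Muthukumar and Krishnamurthy [14] remove the eigenvalue condition at the rate $T^{5/6}$. Norm-agnostic methods for finite-dimensional linear bandits [15] have leading term $d\sqrt T$. We know of no earlier method that reaches the tuned rate for all norms on arbitrary context sequences, even with two arms and no delay.

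For a fixed action set, the cost of loss-independent delay is dimension-free [16], [17], and the rate $\sqrt{\tilde dT}$ is essentially optimal for general kernels [18]. Our action sets change over time. They must be fixed in advance, since the rate $\sqrt{dT}$ is unattainable when they adapt to past ratings [19].

Several of our components have earlier sources. Statistically independent layers come from [20], [21]. Probing inversely to the gap comes from [22], [23], which also give $T^{3/4}$ rates for a known norm. We merge intervals in the manner of Lepski's method and [24]. Robust importance weighting appears in [25], imputing pending ratings in [26], and cancelling the diagonal of a quadratic form in [27]. Proposition IV.3 adapts the constructions of [21], [9], [10] and [13]. Our additions are the gap-scaled audit with its classes, the shortlists, and the self-tuned imputation level $\mu$.

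## VII. Conclusion

In this paper, we improve the regret of QoE-driven DNN selection with delayed feedback and remove its dependence on a known reward norm. By auditing its own exploration, Nereus matches an optimally tuned engine up to logarithmic factors and an additive $K\sqrt T$. Whether this term can be reduced to $\sqrt{KT}$ remains open.

## Appendix A: Proof of Theorem IV.1

**Conventions.** The symbol $\lesssim$ hides a factor $\Lambda^{O(1)}$. Let $k^*$ attain the minimum defining $n$. We may assume $n\le T$, because $R_T\le2T$.

**Independence.** Given the past and the selected arm, a rounded rating is a sign with mean $h_{t,a_t}$. Its conditional law is therefore fixed. So we may generate the process by giving every layer its own independent coins, labels, and table of potential ratings.

The sets received by layer $\ell$ are functions of the randomness of layers $0,\dots,\ell-1$. Condition on that randomness. For each possible starting round and budget, consider the epoch that starts there and is never stopped. Its classes, shortlists, probabilities $p_{t,a}$, weights $\alpha$ and matrices $\mathbf C$ are deterministic. Its blocks $Z_t$ are independent, have mean $\mathbf h_t$, and have at most one nonzero entry.

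Every actual epoch is an initial segment of one of these epochs. Lemmas 2–6 concern one of them.

**Lemma 1 (ridge identities; cf. [28]).** *Let an item set be split into consecutive blocks, with feature matrices $\boldsymbol\Phi_t$ and arbitrary values $g_t$. Put*

$$\mathbf W_t=\boldsymbol\Phi_t\Big(\lambda\mathbf I+\sum_{s<t}\boldsymbol\Phi_s^\top\boldsymbol\Phi_s\Big)^{-1}\boldsymbol\Phi_t^\top.$$

*Let $r_t$ be $g_t$ minus its ridge prediction from earlier blocks. With $Q$ evaluated at $g$,*

$$\sum_t\log\det(\mathbf I+\mathbf W_t)=\Gamma,\qquad \sum_tr_t^\top(\mathbf I+\mathbf W_t)^{-1}r_t=Q\le\|g\|^2.$$

*In particular, $\sum_t\min\{1,\operatorname{tr}\mathbf W_t\}\le2\Gamma$.*

*Proof.* In the block $LDL^\top$ factorization of $\mathbf I+\mathbf H/\lambda$, the Woodbury identity shows that the pivots are $\mathbf I+\mathbf W_t$ and that $(L^{-1}g)_t=r_t$. This gives both identities. Taking $\theta=0$ in the minimum defining $Q$ gives $Q\le\|g\|^2$. Finally, $\det(\mathbf I+\mathbf W)\ge1+\operatorname{tr}\mathbf W$, and $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$. □

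Each round that is not $k$-regular raises $\Gamma_k(\mathcal I_k^1)+\Gamma_k(\mathcal I_k^2)$ by at least $\log(3/2)$. There are thus at most $5\Gamma_k$ such rounds. Summing over $k\le k^*$ gives

$$\#\{\text{rounds of an epoch with class}\le k^*\}\le5\Lambda n.\tag{5}$$

**Lemma 2 (imputation).** *Consider one iteration of Algorithm 2 that is not skipped. Let $f=v^\top\mathbf G\theta$ be the noiseless, undelayed ridge prediction, and let*

$$\boldsymbol\Delta=\mu(\mu\mathbf I+\mathbf G_0)^{-1}-\mu(\mu\mathbf I+\mathbf G)^{-1}\succeq0.$$

*Then $\|\alpha\|\le4\omega$ and $|\langle\alpha,\mathbf h\rangle-f|\le4\|x\|_{\boldsymbol\Delta}\|\theta\|_{\boldsymbol\Delta}$.*

*Proof.* Write $\mathbf G_1=\mathbf G-\mathbf G_0$, $\mathbf V_0=\lambda_k\mathbf I+\mathbf G_0$, $\mathbf U_0=\mu\mathbf I+\mathbf G_0$ and $\mathbf U=\mu\mathbf I+\mathbf G$. Put $z=\mathbf G_1v=x-\mathbf V_0v$. We have $\|v\|_{\mathbf V_0}^2+\|v\|_{\mathbf G_1}^2=\omega^2$ and $\mathbf U_0\succeq\mathbf V_0$. Hence

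$$\|z\|_{\mathbf U_0^{-1}}\le\|x\|_{\mathbf U_0^{-1}}+\|v\|_{\mathbf V_0}\le3\omega,\qquad\|\alpha\|=\|v+\mathbf U_0^{-1}z\|_{\mathbf G_0}\le4\omega.$$

Since $\mathbf U\boldsymbol\Delta=\mu\mathbf G_1\mathbf U_0^{-1}$,

$$\langle\alpha,\mathbf h\rangle=(v+\mathbf U_0^{-1}z)^\top\mathbf G_0\theta=f-\mu z^\top\mathbf U_0^{-1}\theta=f-(\mathbf Uv)^\top\boldsymbol\Delta\theta.$$

By Cauchy–Schwarz, it suffices to show $\|\mathbf Uv\|_{\boldsymbol\Delta}\le4\|x\|_{\boldsymbol\Delta}$. If $\mu=\lambda_k$, then $\mathbf Uv=x$ and we are done.

Otherwise, $\mu/2$ failed step 3. Since $\mathbf U_0\preceq2(\tfrac\mu2\mathbf I+\mathbf G_0)$, this gives $\|x\|^2_{\mathbf U_0^{-1}}>2\omega^2$. Also $\|x\|^2_{\mathbf U^{-1}}\le\omega^2$, so $\|x\|_{\boldsymbol\Delta}^2\ge\mu\omega^2$. On the other hand,

$$\|\mathbf Uv\|_{\boldsymbol\Delta}^2=\mu\,v^\top(\mathbf G_1+\mathbf G_1\mathbf U_0^{-1}\mathbf G_1)v\le10\mu\omega^2.\qquad\square$$

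**Lemma 3 (intervals).** *With probability at least $1-2e^{-\Lambda}$, the interval in step 6 contains $\langle\alpha,\mathbf h\rangle$.*

*Proof.* The case $\sigma=0$ is trivial. Otherwise, the discarded weights change the mean by at most $\|\alpha\|^2/(q_j\sigma)\le\sigma$.

By (2), $\hat f$ is a sum of independent per-round terms bounded by $\sigma$ in absolute value. Their second moments sum to at most $\|\alpha\|^2/q_j\le\sigma^2$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E\exp(\pm(\hat f-\mathbb E\hat f)/\sigma)\le e$. Markov's inequality completes the proof. □

**Lemma 4 (prediction).** *Suppose all events of Lemma 3 hold. Fix an initial segment $\mathcal I$ of the epoch, a class $c$, and any index $k$. Put $e_t=\max_{a\in A_t}|\hat h_{t,a}-h_{t,a}|$. For every $\epsilon>0$, the sum over the rounds of $\mathcal I_c$ satisfies*

$$\sum_t(e_t-\epsilon)_+\lesssim\frac{\Gamma_k(\mathcal I_c)}{\pi\epsilon}+\frac{Q_k(\mathcal I_c)}{\epsilon}+\Psi.\tag{6}$$

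*Proof.* Fix an arm. Write $\bar f_{k'}=\langle\alpha,\mathbf h\rangle$ and $\rho_{k'}=(\Lambda+2)\sigma$ for iteration $k'$. We define $\sigma$ by its formula also for skipped iterations.

If iteration $k$ is not skipped, the error after it is at most $2\rho_k+|\bar f_k-h_{t,a}|$. A later projection leaves the estimate between its old value and $\bar f_{k'}$. If iteration $k$ is skipped, then $\rho_k>1$, and clipping bounds the error by 2. In both cases,

$$|\hat h_{t,a}-h_{t,a}|\le2\min\{1,\rho_k\}+\max_{k'\ge k\text{ not skipped}}\big(|f_{k'}-h_{t,a}|+|\bar f_{k'}-f_{k'}|\big),\tag{7}$$

where an empty maximum is zero. We bound the three contributions in turn. For each $(k',j)$, apply Lemma 1 with $\lambda_{k'}$ and values $\mathbf h$ to the blocks $A_t^{k',j}$ of class $c$. Call the resulting quantities $\mathbf W_t^{k',j}$ and $r_t^{k',j}$.

*Noise.* If $j$ is the last index with $a\in A_t^{k,j}$, then at least $K_j/2$ arms of that shortlist have leverage at least $\omega^2$. Hence $K_j\omega^2\le2\operatorname{tr}\mathbf W_t^{k,j}$, and $\rho_k^2\lesssim\operatorname{tr}\mathbf W_t^{k,j}/\pi$. Summing Lemma 1 over $j$ gives

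$$\sum_t\max_a\min\{1,\rho_k^2\}\lesssim\Gamma_k(\mathcal I_c)/\pi.\tag{8}$$

*Bias.* In an iteration that is not skipped, the arm's diagonal entry of $\mathbf I+\mathbf W_t^{k',j}$ is at most 2. Cauchy–Schwarz gives

$$|f_{k'}-h_{t,a}|^2\le2(r_t^{k',j})^\top(\mathbf I+\mathbf W_t^{k',j})^{-1}r_t^{k',j}.$$

Sum over $t$, $j$ and $k'\ge k$, and use $Q_{k'}\le Q_k$. This yields

$$\sum_t\max_{a,k'}|f_{k'}-h_{t,a}|^2\lesssim Q_k(\mathcal I_c).\tag{9}$$

*Delay.* Fix $(k',j,\mu)$. For every integer $u$, let $\mathbf N_u=\mu(\mu\mathbf I+\mathbf G_{<u})^{-1}$, where $\mathbf G_{<u}$ sums over the class-$c$ blocks $A_s^{k',j}$ with $s<u$. These operators decrease in $u$ and lie between $0$ and $\mathbf I$.

All rounds before $t-D$ are settled at time $t$. Thus the operator of Lemma 2 satisfies $\boldsymbol\Delta_t\preceq\mathbf N_{t-D}-\mathbf N_t$. Telescoping gives $\sum_t\boldsymbol\Delta_t\preceq D\mathbf I$, and so $\sum_t\|\theta\|_{\boldsymbol\Delta_t}^2\le DS^2$.

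Let $\bar{\mathbf G}=\sum_i\phi_i\phi_i^\top$ over all items of the instance, and put $\mathbf J=2\bar{\mathbf G}(\bar{\mathbf G}+\mathbf I)^{-1}$. Every feature $x$ lies in the range of $\mathbf J$, and

$$x^\top\mathbf J^+x=\tfrac12\big(\|x\|^2+x^\top\bar{\mathbf G}^+x\big)\le1.$$

Hence $xx^\top\preceq\mathbf J$. Since $\operatorname{tr}\mathbf J\le2\Gamma(1)$,

$$\sum_t\max_a\|\phi_{t,a}\|_{\boldsymbol\Delta_t}^2\le\min\Big\{T,\sum_t\operatorname{tr}(\mathbf J\boldsymbol\Delta_t)\Big\}\le\min\{T,2D\Gamma(1)\}.$$

Now apply Lemma 2 and Cauchy–Schwarz, and sum over the at most $\Lambda^3$ triples $(k',j,\mu)$. We obtain

$$\sum_t\max_{a,k'}|\bar f_{k'}-f_{k'}|\lesssim\Psi.\tag{10}$$

Finally, $(u+w-\epsilon)_+\le u^2/(4\epsilon)+w$ for $u,w\ge0$. Combining this with (7)–(10) proves (6). □

**Lemma 5 (the audit matrix).** *Fix $\mathcal I$ and $k\le k'<c$. Put $Q=Q_k(\mathcal I_c)$, $Q'=Q_{k'}(\mathcal I)$ and $\Gamma'=\Gamma_{k'}(\mathcal I)$. Every diagonal block of $\mathbf C$ is zero, and*

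$$|\mathbf h^\top\mathbf C\mathbf h-Q|\le3Q',\qquad\|\mathbf C\|_F\le8\sqrt{\Gamma'},\qquad\|(\mathbf C+\mathbf C^\top)\mathbf h\|\le2\sqrt Q+6\sqrt{Q'}.$$

*Proof.* Apply Lemma 1 to $\mathcal I_{k'}^p\cap\mathcal I$. On regular rounds, $\|\mathbf W_t\|\le\operatorname{tr}\mathbf W_t\le1/2$. Therefore

$$\|\mathbf E_pg\|^2\le\tfrac32\|g\|^2\ \text{ for all }g,\qquad\|\mathbf E_p\mathbf h\|^2\le\tfrac32Q'.\tag{11}$$

The squared norm of a row of $\mathbf F_p$ is at most the leverage of the corresponding item. Hence $\|\mathbf F_p\|_F^2\le2\Gamma'$.

Let $g$ be supported on a single regular round $s$. Then $\mathbf F_pg$ is supported on later rounds, so $\|\mathbf E_pg\|^2=\|g\|^2+\|\mathbf F_pg\|^2$. By (11), column block $s$ of $\mathbf F_p$ has operator norm at most $1/\sqrt2$. Since $0\preceq\mathbf R\preceq\mathbf I$, we get $\|\mathbf Y_s\|\le1+\frac12\max_{t>s}\|\mathbf Y_t\|$. Backward induction gives $\|\mathbf Y\|\le2$.

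For regular $s$, the definition of $\mathbf Y_s$ says exactly that $\mathbf C_{ss}=0$. For irregular $s$, we have $\mathbf R_{ss}=0$ because $c>k'$. Moreover, $s$ joined only one of the two sets, so column block $s$ of $\mathbf E_1$ or of $\mathbf E_2$ vanishes. Thus $\mathbf C_{ss}=0$ again.

The first and third inequalities follow from (11), $\|\mathbf Y\|\le2$, and $\|\mathbf R\mathbf h\|^2\le\mathbf h^\top\mathbf R\mathbf h=Q$.

For the second, let $\mathbf P=\mathbf H_{\mathcal I_c}(\mathbf H_{\mathcal I_c}+\lambda_k\mathbf I)^{-1}$, extended by zero. Then $\|\mathbf P\|_F^2\le\Gamma_k(\mathcal I_c)\le\Gamma'$. The matrix $\mathbf C$ differs by a block diagonal matrix from

$$-\mathbf P+\boldsymbol\Pi^\top\mathbf Y\mathbf F_1+\mathbf F_2^\top\mathbf Y\mathbf E_1.$$

Since the diagonal blocks of $\mathbf C$ vanish, $\|\mathbf C\|_F\le(1+2\sqrt2+2\sqrt3)\sqrt{\Gamma'}\le8\sqrt{\Gamma'}$. □

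**Lemma 6 (the audit statistic).** *In the notation of Lemma 5, with probability at least $1-(M+1)e^{-\Lambda}$,*

$$|\hat Q-Q|\le\tfrac12Q+4Q'+\xi.\tag{12}$$

*Proof.* Fix a label $g$. Put $\zeta=Z^g-\mathbf h$, $\bar{\mathbf C}=\mathbf C+\mathbf C^\top$ and $\varsigma^2=M/q_0$. The blocks of $\zeta$ are independent and centered. Their covariances are at most $\varsigma^2\mathbf I$, because each block of $Z^g$ has at most one nonzero entry. Since the diagonal blocks of $\mathbf C$ vanish,

$$(Z^g)^\top\mathbf CZ^g-\mathbf h^\top\mathbf C\mathbf h=\zeta^\top\bar{\mathbf C}\mathbf h+\sum_{s<t}\zeta_s^\top\bar{\mathbf C}_{st}\zeta_t.$$

The terms on the right are orthogonal in $L^2$. The mean squared error is therefore at most

$$\mathcal V=\varsigma^2\|\bar{\mathbf C}\mathbf h\|^2+2\varsigma^4\|\mathbf C\|_F^2.$$

The $M$ estimates are independent only after conditioning on the labels, so we must control the conditional mean squared error $X_g$. It is a nonnegative polynomial of degree at most four in the independent Bernoulli$(1/M)$ indicators that a round has label $g$. Also $\|X_g\|_1\le\mathcal V$.

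We use hypercontractivity [29, Theorem 10.21]. If $X$ has degree at most $u$ in i.i.d. variables whose atoms have probability at least $1/M$, then for $r>2$,

$$\|X\|_r\le\big(\sqrt{r-1}\,M^{1/2-1/r}\big)^u\|X\|_2.$$

Thus $\|X_g\|_r\le(rM)^2\|X_g\|_2$. Together with $\|X_g\|_2\le\|X_g\|_1^{1/3}\|X_g\|_4^{2/3}$, this gives $\|X_g\|_2\le(4M)^4\mathcal V$. Take $r=\Lambda\le M/8$ and apply Markov's inequality. Except with probability $Me^{-\Lambda}$, we have $X_g\le11M^8\mathcal V$ for every $g$.

Condition on such labels. By Chebyshev's inequality, each estimate is within $7M^4\sqrt{\mathcal V}$ of $\mathbf h^\top\mathbf C\mathbf h$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-M/8}\le e^{-\Lambda}$. Lemma 5 and the AM–GM inequality give

$$\begin{aligned}7M^4\sqrt{\mathcal V}&\le14M^4\varsigma\sqrt Q+42M^4\varsigma\sqrt{Q'}+80M^4\varsigma^2\sqrt{\Gamma'}\\&\le\tfrac12Q+Q'+600M^8\varsigma^2\sqrt{1+\Gamma'}.\end{aligned}$$

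Since $\varsigma^2\le M^3K/(64\pi)$ and $M\ge10$, the last term is at most $\xi$. Adding the bias $3Q'$ proves (12). □

**Proof of the theorem.** Put $\bar b=\max\{B,2\sqrt{nT}\}$.

*Step 1: the good event.* Implement each probing decision by comparing a uniform coin with $\pi$. By a Chernoff bound, except with probability $e^{-\Lambda}$, at most $2\bar b/\epsilon_\ell+\Lambda$ coins of layer $\ell$ fall below $\bar b/(T\epsilon_\ell)$.

Take a union bound over these events and those of Lemmas 3 and 6, for all layers, starting rounds, budgets, current rounds, arms and indices. The failure probability is $O(KT^2\Lambda^6e^{-\Lambda})$, which is at most $\delta$ for large $C_0$. We assume from now on that all these events hold.

*Step 2: budgets stay below $\bar b$.* Suppose $b^2\ge nT$. Then $\Gamma_{k^*}(\mathcal I)\le b^2/T$, so the audit uses an index $k\ge k^*$. Hence $Q,Q'\le n\le b^2/T$ in (12), and (3) cannot occur. Every budget is therefore at most $\bar b$, and the number $N_\ell$ of probes by layer $\ell$ satisfies

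$$\epsilon_\ell N_\ell\le2\bar b+\Lambda.\tag{13}$$

*Step 3: accepted data have small error.* Consider a layer with $\epsilon=\epsilon_\ell>\sqrt{n/T}$, and an epoch with $\pi=b/(T\epsilon)<1$. Let $\mathcal I$ be a settled segment accepted by the audit, and fix a class $c>k^*$. Lemma 4 with index $k^*$ gives

$$\sum_t(e_t-\epsilon)_+\lesssim\frac{nT}{B}+\sqrt{nT}+\Psi.\tag{14}$$

Now let $k$ be the index used by the audit, so that $\Gamma_k(\mathcal I_c)\le b^2/T$. If $k\ge k^*$, then $Q_k(\mathcal I_c)\le n$. If $k<k^*$, the pair $(k^*,c)$ was tested and accepted. In either case, using (12) in the second,

$$Q_k(\mathcal I_c)\le\frac{12b^2}{T}+8n+\frac{4M^{12}K\sqrt n}{\pi}.$$

Apply Lemma 4 with this $k$. We have $\pi\epsilon=b/T$, $b^2/(T\epsilon)<b$ and $n/\epsilon<\sqrt{nT}$. Since $B\le b\le\bar b$,

$$\sum_t(e_t-\epsilon)_+\lesssim\bar b+\frac{K\sqrt n\,T}{B}+\Psi.\tag{15}$$

*Step 4: exceptional rounds.* Call a round exceptional if, in some epoch with $\pi<1$ containing it, either its class is at most $k^*$ or it lies outside the last accepted segment.

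By (5), rounds of the first kind contribute $\lesssim n\le\sqrt{nT}$ to the regret. An audit runs in every round, so each epoch has at most $D+1$ rounds of the second kind. The regret of any round is at most 2. Because $\|\phi_i\|^2\le\min\{1,2\Gamma(1)\}$, it is also at most $2S\min\{1,\sqrt{2\Gamma(1)}\}$. Those $D+1$ rounds thus cost at most $3\Psi+2$ per epoch.

*Step 5: the remaining rounds.* Suppose layer $\ell$ filters in round $t$. Put $u_t^\ell=(e_t-\epsilon_\ell)_+$, and let $h^*$ be the best QoE among the arms it received.

If a best arm is removed, the arm with the largest prediction has QoE at least $h^*+2\epsilon_\ell-2e_t$. So the best surviving QoE is always at least $h^*-2u_t^\ell$. Moreover, every survivor has QoE at least $h^*-2\epsilon_\ell-2e_t\ge h^*-4\epsilon_\ell-2u_t^\ell$.

Let $\ell^*$ be the first layer with $\epsilon_{\ell^*}\le\sqrt{n/T}$. Let $\ell(t)$ be the smaller of $\ell^*$ and the layer that probes in round $t$. Applying the two bounds above through layer $\ell(t)-1$ gives

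$$\max_{a\in\mathcal A_t}h_{t,a}-h_{t,a_t}\le8\epsilon_{\ell(t)}+2\sum_{\ell<\ell(t)}u_t^\ell.$$

This also holds trivially when $\ell(t)=0$.

By (13), the first terms sum to $\lesssim\sqrt{nT}+\bar b$. On non-exceptional rounds, group the second terms by layer, epoch and class. There are $O(\Lambda^3)$ groups, and each satisfies both (14) and (15). Adding Step 4 proves (4). □

## Appendix B: Proofs of Corollary IV.2 and Proposition IV.3

**Proof of Corollary IV.2.**

(a) Use (1), together with $\Gamma(1)\le\lambda\Gamma(\lambda)$ for $\lambda\ge1$.

(b) The claim is trivial if $S=0$ or $S>\sqrt{KT}$. Otherwise, use $\Gamma(\lambda)\le KT/\lambda$ and $\lambda=\sqrt{KT}/S$ in (1).

(c) Let $n_t$ be the least power of two that is at least $2+\Gamma(\lambda;\text{items up to round }t)+2\lambda\bar S^2$. Whenever $n_t$ changes, restart with $B=\sqrt{n_tT}$. The restart times are deterministic, and there are $O(\log KT)$ of them. Pad each segment to length $T$ with zero features. By (1), its complexity is at most $B^2/T$. Apply (4) to each segment and take a union bound.

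(d) Put $\varrho=1/(KT)$. Use the concatenated feature map $\frac12(\varrho^u\phi^{(u)})_u$, and let $\Lambda$ be a large multiple of $\log^2(KT/\delta)$. If $d_*=2^{u_*}$, then $S\le2\varrho^{-u_*}$. Take $\lambda=\varrho^{2u_*}$. The components with $u\le u_*$ have total dimension below $2d_*$. The others contribute at most 1 to $\operatorname{tr}\mathbf H/\lambda$. Hence $\Gamma(\lambda)\le2d_*\log(1+KT/\lambda)+1$, and (1) gives $n=\tilde O(d_*)$. Also $\Psi=0$. □

**Proof of Proposition IV.3.** Ratings are signs, and $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal. Unused rounds have zero features.

(a) Offer $\{\pm\mathbf e_i\}$ in block $i$, for $r$ blocks of length $\lfloor T/r\rfloor$. Draw the coordinates $\theta_i=\pm\Delta$ independently and uniformly, with $\Delta=\frac14\sqrt{r/T}$. Then (1) with $\lambda=1$ gives $n=O(r\log KT)$.

Flipping $\theta_i$ changes the law of the history by a KL divergence of at most $3\Delta^2T/r=3/16$. By Pinsker's inequality, each choice in a block is wrong with average probability at least $1/3$. The blocks cover at least $T/2$ rounds, so the average regret is at least $T\Delta/3$.

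(b) Offer $\{\mathbf e_0\}\cup\{\mathbf e_i/\sqrt{KT}:1\le i\le r\}$ in every round. Let $\Delta=\min\{1/4,r/(24B)\}$. In the base instance, arm 0 has mean $\Delta$ and the others have mean zero. Here (1) with $\lambda=1$ gives $n=O(\log KT)$. Instance $i$ raises the mean of arm $i$ to $2\Delta$. There, (1) with $\lambda=1/(KT)$ gives $n=O(r\log KT)$.

In the base instance, the least played arm $i\ge1$ has at most $\min\{T/2,B/(r\Delta)\}$ expected plays. The divergence from the base instance to instance $i$ is thus at most $3B\Delta/r\le1/8$. By Pinsker's inequality, arm $i$ has at most $3T/4$ expected plays in instance $i$. The regret there is at least $T\Delta/4$.

(c) Offer $\{\pm\mathbf e_i\}$ in $r$ blocks of length $d_{\rm m}$, with every delay equal to $d_{\rm m}$. Draw $\theta_i=\pm S/\sqrt r$ independently and uniformly. No information on $\theta_i$ arrives during block $i$, so each of its rounds has expected regret $S/\sqrt r$. Finally, $\Gamma(1)=r\log(1+2d_{\rm m})$. □
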